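# A Backpressure Algorithm for Joint Rate Control and Routing with Nearly Optimal Utility Gaps and Capacity-Sized Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu and Neely showed that backpressure can combine an $O(1/t)$ utility optimality gap with finite queues. Their queue bound holds per session and grows with the norms of a network-wide Lagrange multiplier vector and of an optimal flow. This paper removes both terms. For the same networks and all concave utilities, we give a distributed algorithm with an $O(1/t)$ gap that drops no data and keeps the backlog of each node, summed over all sessions, at most three times the node's outgoing capacity. If the utilities have finite slope at zero, the factor is two and can be brought arbitrarily close to its best possible value, one. In that case all data arrive within $2H$ slots, and the relative gap in delivered utility is $O(H\log M)/t$. Here $H$ bounds the route length and $M$ is polynomial in the network size and capacity ratio. No local algorithm can replace $H\log M$ by $o(H\sqrt{\log M/\log\log M})$.

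## I. Introduction

A multi-hop network must decide how much data each session may inject and where every node forwards it. Backpressure algorithms [1] make these decisions from values exchanged between neighbors. The drift-plus-penalty version [2] comes within $O(1/V)$ of the optimal utility with queues of size $O(V)$.

For fixed link capacities, Yu and Neely [3] eliminated this tradeoff. Their algorithm has a utility gap of at most $\zeta/t$ after $t$ slots, and the queue of each session $f$ at each node $n$ satisfies
$$Z_n^{(f)}[t]\le 4\|\boldsymbol\lambda^*\|_2+2\sqrt{2\zeta}+C_n^{\rm out}.\tag{1}$$
Here $\boldsymbol\lambda^*$ contains the multipliers of all nodes and sessions, $\zeta$ is a degree-weighted squared norm of an optimal flow, and $C_n^{\rm out}$ is the outgoing capacity of $n$. The first two terms depend on the entire network, and a node must provide this much space for every session.

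Wang and Shroff [4] later combined finite queues with linear convergence of the iterates for strongly concave utilities. Recent work on exponential convergence [5] also assumes strong concavity. The queue guarantee in [4] is finiteness, rather than a bound by local capacities. Algorithms for stochastic networks with prescribed buffers [6] or worst-case delays [7] leave a nonzero utility gap. For a prescribed accuracy, static flows can be computed in time polylogarithmic in the network size when routes are short [8], [9]. The method of [9] does so by collecting entire neighborhoods and solving their linear programs.

This paper keeps the $O(1/t)$ gap, under the assumptions of [3], and replaces (1) by
$$\sum_f Z_n^{(f)}[t]\le 3C_n^{\rm out}.$$
For utilities with finite slope at zero, it also gives a hard delivery deadline and a coefficient of $1/t$ that is optimal up to a logarithmic factor. These results use a hop limit $H$, where $H=N-1$ means unrestricted routing among $N$ nodes. A lighter variant needs no global parameter and has per-session queue bounds that are free of multipliers and network size. On an example with $F$ sessions, the algorithm of [3] needs queues or convergence time of order $\sqrt F$, however the total utility is scaled. The new algorithm needs queues of size $2$ and time $O(\log F)$.

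The design departs from [3] in three ways:

1. A price is a virtual backlog divided by the current traffic through the node, and rates change multiplicatively. A session therefore uses buffer space in proportion to its traffic.
2. Each session is split into classes by marginal utility, and each class has its own price scale.
3. Virtual queues may overflow. Two forwarding rules turn the virtual schedule into a lossless one, at a cost that the drift inequality already covers.

Pairing an entropy with a traffic-weighted quadratic is Sherman's area convexity idea [10], in the form used in [11], [12]. The extrapolated weights follow [3] and reflected gradient methods [13]. Separate virtual traffic [14], hop-indexed queues [15] and priority layers within a session [16] are also known devices. The contributions here are a drift inequality for this geometry that includes the one-slot latency of each hop, the lossless conversions, and the resulting guarantees. We do not claim linear convergence of the iterates, and numerical constants are not optimized.

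## II. System Model and Problem Formulation

We use the slotted fluid model of [3]. There are $N$ nodes, $L$ directed links and $F$ sessions. Link $l$ has capacity $C_l>0$ and may carry the sessions in a set $\mathcal S_l$. Node $n$ has incoming links $\mathcal I(n)$ and outgoing links $\mathcal O(n)$, with total capacities $C_n^{\rm in}$ and $C_n^{\rm out}$, and has degree $d_n$. Put $M=NLF\,C_{\max}/C_{\min}$.

Session $f$ runs from $\mathrm{Src}(f)$ to $\mathrm{Dst}(f)$. Its utility $U_f$ is continuous and concave on $[0,\infty)$ or $(0,\infty)$, with right derivative $U_f'$. In slot $t$ it admits $x_f[t]$ and sends $\mu_l^{(f)}[t]$ on link $l$, subject to the capacities. Actual queues start empty. For $n\ne\mathrm{Dst}(f)$ they obey
$$Z_n^{(f)}[t+1]=Z_n^{(f)}[t]-\sum_{l\in\mathcal O(n)}\mu_l^{(f)}[t]+x_f[t]\mathbf 1_{\{n=\mathrm{Src}(f)\}}+\sum_{l\in\mathcal I(n)}\mu_l^{(f)}[t],$$
where $\sum_{l\in\mathcal O(n)}\mu_l^{(f)}[t]\le Z_n^{(f)}[t]$. As in [3], in each slot the receiver of a link sends a control message to the transmitter, which then reports its decisions.

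For $1\le H\le N-1$, a *route* is a simple permitted source-destination path with at most $H$ links. Let $\mathcal R_H$ be the set of rate vectors that can be carried on routes within the capacities. The problem is
$$U^*=\max\Big\{\sum_fU_f(x_f):\mathbf x\in\mathcal R_H\Big\}.\tag{2}$$
By path decomposition, $H=N-1$ gives the problem of [3].

**Assumption 1.** Problem (2) has an optimal solution $\mathbf x^*$.

**Assumption 2.** There are $\lambda_f\ge0$ such that $\sum_fU_f(x_f+s_f)\le U^*+\sum_f\lambda_fs_f$ whenever $\mathbf x\in\mathcal R_H$, $\mathbf s\ge0$ and the left side is defined.

For $H=N-1$, Assumption 2 follows from the multiplier assumption of [3] by taking the multipliers at the sources. It is used only in Theorem 3.

A session is *regular* if $U_f'(0+)<\infty$ and *singular* otherwise. Regular utilities are extended to $0$ by continuity. **All sessions are assumed regular until Section IV-E.**

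Let $X_f$ be the smallest maximizer of $U_f$ over rates at most $C^{\rm out}_{\mathrm{Src}(f)}$. Sessions with $X_f=0$ admit nothing and are ignored. Lowering rates preserves feasibility, so we take $x_f^*\le X_f$. Fix a routing of $\mathbf x^*$, and let $h_f\le H$ be the rate-weighted mean route length of session $f$, with $h_f=0$ if $x_f^*=0$. Define
$$G=\sum_f\big(U_f(x_f^*)-U_f(0)\big),\qquad \bar G=\sum_f\big(U_f(X_f)-U_f(0)\big),$$
$$\Lambda=\sum_f(1+h_f)\big(U_f(x_f^*)-U_f(0)\big).$$
Thus $G$ is the optimal utility gain per slot, and $G\le\Lambda\le(H+1)G$.

Let $\bar x_f^{\rm del}[t]$ be the average rate delivered in slots $0,\dots,t-1$. We study two gaps:
$$\mathrm{Gap}^{\rm adm}[t]=U^*-\frac1t\sum_{\tau<t}\sum_fU_f(x_f[\tau]),\qquad \mathrm{Gap}^{\rm del}[t]=U^*-\sum_fU_f(\bar x_f^{\rm del}[t]).$$
The first is the one bounded in [3]. The second gives no credit for data still in a queue.

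## III. The New Backpressure Algorithm

### A. Classes and the Virtual Network

Let $\bar w_f=(U_f(X_f)-U_f(0))/X_f$. Assign to $s\in[0,X_f)$ the smallest number $2^j\bar w_f$, $j\in\{0,1,\dots\}$, that is at least $U_f'(s)$. Each nonempty level set of this assignment is an interval $I_k$ and defines a *class* $k$ of session $f$. The class has weight $w_k$ equal to the assigned number, size $a_k=|I_k|$, and utility
$$V_k(z)=U_f(\inf I_k+z)-U_f(\inf I_k),\qquad 0\le z\le a_k.$$
This function is concave, nondecreasing and $w_k$-Lipschitz. Session $f$ has $K_f\le1+\lceil\log_2(U_f'(0)/\bar w_f)\rceil$ classes.

**Lemma 1.** Let sums range over the classes of $f$.

1. If $z_k\in[0,a_k]$, then $\sum_kV_k(z_k)\le U_f(\sum_kz_k)-U_f(0)$.
2. If $x\in[0,X_f]$ and $z_k=|I_k\cap[0,x]|$, then equality holds, and $\sum_kw_kz_k\le3(U_f(x)-U_f(0))$.

*Proof.* The sum $\sum_kV_k(z_k)$ integrates the nonincreasing function $U_f'$ over a set of measure $\sum_kz_k$. Such an integral is largest for an initial interval, which is the set in part 2. The weight at $s$ is at most $\bar w_f+2U_f'(s)$. Integrate this over $[0,x]$ and use $\bar w_fx\le U_f(x)-U_f(0)$, which follows from concavity. ∎

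Each class has its own graph, whose *arcs* are copies of the links permitted for its session. The destination is a sink. It has no outgoing arcs and is not counted as a vertex. We use one of two constructions.

- The *plain* graph has one copy of each such link, and one vertex for the source and for each other non-destination endpoint. It is used with $H=N-1$, a value the nodes need not know.
- The *layered* graph has vertices $(n,h)$ with $0\le h<H$. A link $(n,n')$ gives an arc from $(n,h)$ to the sink if $n'$ is the destination, and otherwise to $(n',h+1)$ if $h+1<H$. Only the part reachable from $(\mathrm{Src}(f),0)$ is kept.

An additional *entry arc* $e_k$ leads into the source vertex. Arcs and vertices inherit the weight of their class. Give a copy $e$ of link $l$ the cap $c_e=\min\{C_l,a_k\}$, and put $c_{e_k}=a_k$. Let $\mathcal Y$ be the set of vectors $0\le\mathbf y\le\mathbf c$ in which all copies of link $l$ together carry at most $C_l$, and all entry arcs at node $n$ together carry at most $C_n^{\rm out}$. Write $V(\mathbf y)=\sum_kV_k(y_{e_k})$.

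### B. The Virtual Schedule

Fix $\eta\in(0,1/3]$ and $\delta\in(0,1]$, and let $\alpha=70/\eta$. In the plain case set $\boldsymbol\epsilon=\delta\mathbf c$ and $\mathbf y[-1]=\mathbf 0$. In the layered case set $\boldsymbol\epsilon=\mathbf 0$ and $\mathbf y[-1]=\delta\mathbf c$.

Let $i_v(\mathbf y)$ and $o_v(\mathbf y)$ be the total flow into and out of vertex $v$, and let $e\sim v$ denote incidence. Define
$$m_v(\mathbf y)=\sum_{e\sim v}(y_e+\epsilon_e),\qquad B(\mathbf y,\mathbf y')=\sum_ew_e\,\mathrm{kl}(y_e+\epsilon_e,\,y_e'+\epsilon_e),$$
where $\mathrm{kl}(a,b)=a\ln(a/b)-a+b$. We abbreviate $i_v(\mathbf y[t])$ to $i_v[t]$, and likewise for $o_v$ and $m_v$.

**Algorithm 1 (virtual backpressure).** Start with $p_v[-2]=p_v[-1]=R_v[-1]=0$ and $Q_v[0]=i_v[-1]$. Write
$$s_v[t]=p_v[t]-p_v[t-1],\qquad\kappa_v[t]=\tfrac\eta2\big(p_v[t]^2-p_v[t-1]^2\big).$$
In round $t=0,1,\dots$:

1. Each vertex computes
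$$W_v^{\rm in}=p_v[t-1]+2s_v[t-1]+\kappa_v[t-1],\qquad W_v^{\rm out}=p_v[t-1]+s_v[t-1]-\kappa_v[t-1].$$
2. Choose $\mathbf y[t]\in\mathcal Y$ to maximize
$$V(\mathbf y)-\sum_vw_v\big(W_v^{\rm in}i_v(\mathbf y)-W_v^{\rm out}o_v(\mathbf y)\big)-\alpha B(\mathbf y,\mathbf y[t-1]).\tag{3}$$
3. Each vertex updates its carry-over, price and virtual queue:
$$R_v[t]=\min\{(Q_v[t]-o_v[t])^+,\ \eta m_v[t]\},\quad p_v[t]=\frac{R_v[t]}{\eta m_v[t]},\quad Q_v[t+1]=R_v[t]+i_v[t].\tag{4}$$

The *overflow* is $D_v[t]=(Q_v[t]-o_v[t])^+-R_v[t]$. We always have $y_e[t]+\epsilon_e>0$, because $V$ is Lipschitz, $\mathcal Y$ contains a positive vector, and $\mathrm{kl}(\cdot,b)$ has slope $-\infty$ at zero. Hence prices are well defined and lie in $[0,1]$.

Problem (3) separates over links and source nodes. A copy $e=(v,v')$ of link $l$ receives
$$(y_e[t-1]+\epsilon_e)\exp\Big(\frac{W_v^{\rm out}-W_{v'}^{\rm in}-\theta_l/w_e}{\alpha}\Big)-\epsilon_e,$$
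clipped to $[0,c_e]$. Here $W^{\rm in}=0$ at a sink, and $\theta_l\ge0$ is the least value that meets the link capacity. Entry arcs are handled in the same way, with one scalar concave maximization per class for each trial multiplier.

The plain graph needs no setup. The variables of a class stay zero at a non-source node until a neighbor reports a nonzero value, and $(w_k,a_k)$ can accompany that report.

### C. Forwarding Actual Data

Each rule below accepts an amount $z_k[t]\in[0,y_{e_k}[t]]$ of class $k$ when it carries out round $t$. A session admits the sum over its classes.

**Algorithm 2 (pause rule, plain graph).** Round $t$ is computed and carried out in slot $t$. Let $Z_v[t]$ be the actual backlog at $v$, and let $c_v=\sum_{e\sim v}c_e$. Vertex $v$ is *paused* if $Z_v[t]>3c_v$, and it reports this along with $W_v^{\rm in}$. Arcs into paused vertices carry nothing. Every other entry arc accepts $y_{e_k}[t]$. Each vertex sends as much of its backlog as possible on its remaining outgoing arcs, at most $y_e[t]$ on arc $e$.

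The second rule first follows a fictitious *probe* fluid through the virtual schedule. Put
$$A_v[t]=\min\{R_v[t],i_v[t-1]\},\qquad \phi_v[t]=\frac{A_v[t]}{i_v[t-1]},\qquad \psi_e[t]=\frac{y_e[t]}{\max\{Q_v[t]-A_v[t],\,o_v[t]\}},$$
where $e$ leaves $v$. In round $t\ge0$, probe mass $y_{e_k}[t]$ arrives on $e_k$. Of the mass that arrived at $v$ in round $t-1$, a fraction $\phi_v[t]$ is *held* in round $t$ and becomes *ready* in round $t+1$. The rest is ready in round $t$. A fraction $\psi_e[t]$ of the ready mass leaves on each outgoing arc $e$, and the remainder is lost.

Let $q_v[t]$ be the fraction of the mass ready at $v$ in round $t$ that eventually reaches the sink. Let $\tilde q_v[t]$ be the same fraction for mass arriving at $v$ in round $t$. With $\tilde q=1$ at the sink,
$$q_v[t]=\sum_{e=(v,v')}\psi_e[t]\tilde q_{v'}[t],\qquad \tilde q_v[t]=(1-\phi_v[t+1])q_v[t+1]+\phi_v[t+1]q_v[t+2].\tag{5}$$

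**Algorithm 3 (reservation rule, layered graph).** Use the first $H$ slots to announce the classes along their graphs. Compute round $t$ in slot $t+H$, pass the values $\tilde q$ upstream as they become known, and carry out round $t$ in slot $t+4H$ as follows.

- Accept $z_k[t]=y_{e_k}[t]\tilde q_v[t]$, where $v$ is the source vertex.
- Of the data that arrived at a vertex $v$ in round $t-1$, hold the fraction $\phi_v[t]q_v[t+1]/\tilde q_v[t-1]$ for one round.
- Send all other data at $v$, putting the fraction $\psi_e[t]\tilde q_{v'}[t]/q_v[t]$ on arc $e=(v,v')$.

This rule is causal. By backward induction on $h$ in (5), a vertex in layer $h$ knows $q_v[t]$ after computing round $t+3(H-h)-3$, and knows $\tilde q_v[t]$ two rounds later. All required values are therefore available before slot $t+4H$.

By (5) and induction on $t$, each amount of arriving, held or ready data equals the corresponding probe mass times its survival fraction. Thus actual data move exactly as the surviving probes do. In particular, none is dropped, and none is present where a denominator vanishes.

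Per link and session, Algorithm 2 exchanges $O(K_f)$ numbers in a slot. Algorithm 3 exchanges $O(K_fH)$ numbers and stores $O(H)$ rounds of history.

## IV. Performance Analysis

For vectors indexed by arcs or vertices, $\|\cdot\|$ denotes the weighted $\ell_1$ norm, for example $\|\mathbf y\|=\sum_ew_e|y_e|$. Put $B[t]=B(\mathbf y[t],\mathbf y[t-1])$.

### A. Basic Facts about the Divergence

The inequality $\ln z\ge1-1/z$ at $z=\sqrt{a/b}$ gives
$$\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2.\tag{6}$$

**Lemma 2** (three-point inequality [17]). Let $\varphi$ be concave, let $\mathbf y^+$ maximize $\varphi-\alpha B(\cdot,\mathbf y')$ on $\mathcal Y$, and suppose $\mathbf y^++\boldsymbol\epsilon>0$. Then for all $\mathbf y\in\mathcal Y$,
$$\varphi(\mathbf y)-\varphi(\mathbf y^+)\le\alpha\big(B(\mathbf y,\mathbf y')-B(\mathbf y,\mathbf y^+)-B(\mathbf y^+,\mathbf y')\big).$$

**Lemma 3.** If $\mathbf y,\mathbf y'\ge0$ and $|s_v|\le1$ for all $v$, then
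$$\sum_vw_v|s_v|\sum_{e\sim v}|y_e-y_e'|\le\frac\eta8\sum_vw_vs_v^2\min\{m_v(\mathbf y),m_v(\mathbf y')\}+\frac{17}\eta B(\mathbf y,\mathbf y').$$

*Proof.* For $a,b\ge0$, let $u=\min\{a,b\}$ and $\chi=|\sqrt a-\sqrt b|$. Then $|a-b|=2\sqrt u\,\chi+\chi^2$, so $|s||a-b|\le\frac\eta8us^2+(1+\frac8\eta)\chi^2$. Apply this with $a=y_e+\epsilon_e$ and $b=y'_e+\epsilon_e$, and use (6). Each arc meets at most two vertices, and $2(1+8/\eta)\le17/\eta$. ∎

### B. Preliminaries

Split each $x_f^*$ among its classes as in Lemma 1(2), and route every class in the same proportions as its session. This gives $\mathbf y^*\in\mathcal Y$ with $i_v(\mathbf y^*)=o_v(\mathbf y^*)$ at every vertex. A class has at most $NL$ arcs, so Lemma 1 yields
$$V(\mathbf y^*)=G,\qquad\|\mathbf y^*\|\le3\Lambda,\qquad\|\mathbf c\|\le3NL\bar G.\tag{7}$$

The next lemma shows that one potential pays for lost utility, for overflow, and for changes in the schedule.

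**Lemma 4.** There is a potential $\Psi[t]$ with $\Psi[-1]=\alpha B(\mathbf y^*,\mathbf y[-1])$ such that, for all $t\ge0$,
$$V(\mathbf y^*)-V(\mathbf y[t])+\|\mathbf D[t]\|+B[t]\le\Psi[t-1]-\Psi[t],\tag{8}$$
$$\Psi[t]\ge-2\|\mathbf y^*\|,\qquad\Psi[t]\ge\|\mathbf Q[t+1]\|-6\|\mathbf y^*\|-4\|\boldsymbol\epsilon\|.\tag{9}$$

*Proof.* See Appendix A. ∎

These same quantities bound what the forwarding rules give up. Let $r_k[t]=y_{e_k}[t]-z_k[t]$. Let $\mathrm{Miss}_k[t]$ be $\sum_{\tau<t}y_{e_k}[\tau]$ minus the class-$k$ data delivered while rounds $0,\dots,t-1$ are carried out. Only accepted data can be delivered, so $\sum_{\tau<t}r_k[\tau]\le\mathrm{Miss}_k[t]$.

**Lemma 5.** Under either rule, arc $e$ carries at most $y_e[t]$ in round $t$, and
$$\sum_kw_k\mathrm{Miss}_k[t]\le\sum_{\tau<t}\big(\|\mathbf D[\tau]\|+B[\tau]\big)+\|\mathbf Q[t]\|.\tag{10}$$
Under Algorithm 3, vertex $v$ holds at most $R_v[t]$ in round $t$. Under Algorithm 2, the surplus $E_v[t]=(Z_v[t]-Q_v[t])^+$ satisfies
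$$\sum_kw_kr_k[t]+\|\mathbf E[t+1]\|-\|\mathbf E[t]\|\le\|\mathbf D[t]\|.\tag{11}$$

*Proof.* See Appendix B. ∎

In particular, both rules respect the link capacities.

### C. Utility Optimality Gap Analysis

**Theorem 1.** Suppose Assumption 1 holds and all sessions are regular. Put
$$\Gamma_0=4\alpha\ln(1+1/\delta)\,\Lambda,\qquad\Gamma=\Gamma_0+3\alpha\delta NL\bar G.$$
For all $t\ge1$:

1. Algorithm 2 has $\mathrm{Gap}^{\rm adm}[t]\le\Gamma_0/t$ and $\mathrm{Gap}^{\rm del}[t]\le\Gamma/t$.
2. Algorithm 3 has both gaps at most $(\Gamma+4HG)/t$.

*Proof.* For $0\le y\le c$ we have
$$\mathrm{kl}(y+\delta c,\delta c)\le y\ln(1+1/\delta),\qquad \mathrm{kl}(y,\delta c)\le y\ln(1/\delta)+\delta c.$$
Hence $\Psi[-1]\le\alpha\ln(1+1/\delta)\|\mathbf y^*\|$ in the plain case. In the layered case the same bound holds with $\alpha\delta\|\mathbf c\|$ added.

Sum (8) over $T\ge1$ rounds. Using (7), (10), the second bound in (9), and $\alpha\ln2\ge18$, we get
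$$\sum_{\tau<T}V(\mathbf y[\tau])-\sum_kw_k\mathrm{Miss}_k[T]\ge TG-\Gamma.\tag{12}$$
This also holds for $T=0$. For Algorithm 2, the first bound in (9), inequality (11) and $\mathbf E[0]=\mathbf 0$ similarly give
$$\sum_{\tau<T}\Big(V(\mathbf y[\tau])-\sum_kw_kr_k[\tau]\Big)\ge TG-\Gamma_0.\tag{13}$$

In $t$ slots, Algorithm 2 carries out $T=t$ rounds and Algorithm 3 carries out $T=(t-4H)^+$. By Lemma 1(1) and the Lipschitz property,
$$\sum_{\tau<t}\sum_f\big(U_f(x_f[\tau])-U_f(0)\big)\ge\sum_{\tau<T}\Big(V(\mathbf y[\tau])-\sum_kw_kr_k[\tau]\Big).$$
With (12) and (13), this proves the admitted bounds. In the same way,
$$t\sum_f\big(U_f(\bar x_f^{\rm del}[t])-U_f(0)\big)\ge t\sum_kV_k\Big(\frac1t\sum_{\tau<T}y_{e_k}[\tau]\Big)-\sum_kw_k\mathrm{Miss}_k[T].$$
By concavity and $V_k(0)=0$, the first term on the right is at least $\sum_{\tau<T}V(\mathbf y[\tau])$. Now (12) proves the delivered bounds. ∎

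The proof uses only that $\mathbf x^*\in\mathcal R_H$ and $x_f^*\le X_f$. It therefore compares the algorithm with any such rate vector.

**Corollary 1.** In Theorem 1, let $\eta=1/3$.

1. With $\delta=1$, Algorithm 2 uses no global information and has $\mathrm{Gap}^{\rm adm}[t]\le600\Lambda/t$.
2. Suppose every session has a route and $\delta=M^{-2}$. Then both gaps are $O(\Lambda\log M)/t$ for Algorithm 2 and $O(H\log M)\,G/t$ for Algorithm 3. The implied constants are absolute, and any upper estimate of $M$ may replace $M$.

*Proof.* Part 1 follows from $840\ln2<600$. For part 2, it is feasible to serve only session $f$, at rate $\min\{X_f,C_{\min}\}$. Since $X_f\le LC_{\max}$, concavity gives $U_f(X_f)-U_f(0)\le L(C_{\max}/C_{\min})G$. Hence $\delta NL\bar G\le G$. ∎

### D. Queue Length Analysis

**Theorem 2.** Suppose all sessions are regular. For all $n$ and $t$:

1. Under Algorithm 2, $Z_n^{(f)}[t]\le4(d_n+1)X_f$ for every $f$.
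2. Under Algorithm 3, data are delivered at most $2H$ slots after admission, and
$$\sum_fZ_n^{(f)}[t]\le C_n^{\rm out}+\min\big\{C_n^{\rm out},\ \eta(C_n^{\rm in}+2C_n^{\rm out})\big\}.\tag{14}$$

*Proof.* 1) A vertex receives data only when $Z_v[t]\le3c_v$, and it then receives at most $c_v$. So $Z_v[t]\le4c_v\le4(d_n+1)a_k$. The class sizes of session $f$ sum to $X_f$.

2) Data cross at most $H$ links and spend at most two slots on each hop. All data at node $n$ are either sent in the current slot or held. The part sent is at most $C_n^{\rm out}$. The part held leaves in the next slot, so it is also at most $C_n^{\rm out}$. By Lemma 5 and (4), it is moreover at most $\eta$ times the sum of $m_v$ over the vertices at $n$. Since $\boldsymbol\epsilon=\mathbf 0$, the constraints of $\mathcal Y$ bound that sum by $C_n^{\rm in}+2C_n^{\rm out}$. ∎

### E. Utilities with Infinite Slope at Zero

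A singular session, such as one with $U_f(x)=\ln x$, truncates its slope and raises the truncation level when necessary. Fix any $\omega_f>0$. For $j\ge0$, let $b_{f,j}>0$ be the largest maximizer of $U_f(x)-2^j\omega_fx$ on $(0,X_f]$. Define
$$U_{f,j}(x)=U_f(\max\{x,b_{f,j}\})-2^j\omega_f(b_{f,j}-x)^+,\qquad0\le x\le X_f.$$
This function is concave and increasing, has initial slope $2^j\omega_f$, and is at least $U_f$. It equals $U_f$ on $[b_{f,0},X_f]$.

The source builds its classes once, from $U_{f,0}$. The *top* class is the one whose interval contains $[0,b_{f,0})$. The source then passes through stages $j=0,1,\dots$. In stage $j$, the top class takes its utility from $U_{f,j}$ and has $2^j$ times its original weight.

Under Algorithm 2, a new weight is flooded and each node adopts it on receipt. Under Algorithm 3, the change is announced $H$ rounds ahead. At the announced round the top class restarts from its initial state, and its probes in transit count as lost.

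Let $\hat x_f[t]$ be the amount accepted by the forwarding rule in slot $t$, and let $j_f[t]$ be the stage of the source. Define the *shortfall* $g_f[t]=(b_{f,j_f[t]}-\hat x_f[t])^+$. Put $\rho_f=X_f/(2F_n)$, where $F_n$ is the number of sessions with source $n=\mathrm{Src}(f)$.

- Stage $j$ ends with the first slot in which the total shortfall of that stage exceeds $2^j\rho_f$.
- In every slot of stage $0$ other than its last, the source admits $x_f[t]=\hat x_f[t]+g_f[t]$. In all other slots it admits $x_f[t]=\max\{\hat x_f[t],2^{-t-1}\rho_f\}$.

The excess $x_f[t]-\hat x_f[t]$ remains in the source queue and is counted in its backlog. The $2H$ deadline does not apply to this excess.

**Theorem 3.** Under Assumptions 1 and 2, let the utilities be arbitrary concave functions as in Section II, and use either forwarding rule.

1. For any choice of the $\omega_f$, $\mathrm{Gap}^{\rm adm}[t]\le O(1/t)$, with a constant depending on the instance and parameters. Algorithm 2 has $Z_n^{(f)}[t]\le(4d_n+5)X_f$. Algorithm 3 has
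$$\sum_fZ_n^{(f)}[t]\le3C_n^{\rm out}.$$
2. Suppose $U_f(x)=\ln x$ for all $f$ and every session has a route. Take $\eta=1/3$, $\delta=M^{-2}$ and $\omega_f=c_0M^3/C_{\min}$, with $c_0$ a sufficiently large absolute constant. Then $\mathrm{Gap}^{\rm adm}[t]\le O(FH\log^2M)/t$, with an absolute implied constant.

*Proof.* See Appendix C. ∎

With $H=N-1$, part 1 covers every instance treated in [3].

## V. Lower Bounds and a Comparison

Consider one session with $U(x)=x$ on a line of $H$ unit links. A node can send only what it holds, so a vanishing delivered gap requires $\sup_tZ_n[t]\ge C_n^{\rm out}$. The right side of (14) tends to this value as $\eta\to0$. Also, nothing is delivered in the first $H$ slots, so $\mathrm{Gap}^{\rm del}[t]\ge HG/t$ for $t\ge H$.

A factor growing with $M$ is necessary as well. Call an algorithm *local* if it uses $O(1)$ rounds of messages between neighbors per slot, and each node initially knows only $H$, an upper bound on $M$, its adjacent links with their sets $\mathcal S_l$, and its own sessions. Messages may be arbitrarily long.

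**Proposition 1.** Let $M$ be large and $3\le H\le M^{1/4}$. Suppose a local algorithm guarantees $\mathrm{Gap}^{\rm del}[t]\le KG/t$ for all $t$ on all regular instances of size at most $M$. Then $K=\Omega(H\sqrt{\log M/\log\log M})$.

*Proof.* We use the following result of Kuhn, Moscibroda and Wattenhofer [9]. In synchronous message passing with unbounded messages, a constant-factor approximation of maximum fractional matching on graphs with $\nu$ vertices requires $\Omega(\sqrt{\log\nu/\log\log\nu})$ rounds.

Take a graph with $\nu=\lfloor M^{1/12}\rfloor$ vertices, and replace each vertex by a unit link. For each edge $\{u,v\}$, oriented by identifiers, create a session with utility $x$. Its only route consists of the link of $u$, a private path of $H-2$ unit links, and the link of $v$. This instance has size at most $H^2\nu^6\le M$, and its feasible rate vectors are exactly the fractional matchings.

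At $t=\lceil2K\rceil$, the delivered rates form a fractional matching of at least half the optimal value. In $t$ slots, information crosses $O(1+t/H)$ private paths. The original graph can therefore compute these rates in $O(1+K/H)$ rounds, and the cited bound applies. ∎

The next example shows that the improvement over [3] is a property of the algorithms and not only of their analyses. Take two disjoint unit links. The first carries $F-1$ sessions and the second carries one, all with $U_f(x)=x$. By Corollary 1 and Theorem 2, Algorithm 3 has total backlog at most $2$ per node and gap $O(\log F)/t$.

**Proposition 2.** On this network, run the algorithm of [3] with the utility multiplied by any $\gamma>0$ and with any proximal parameters $\alpha_n\ge1$, as that paper requires. If no node's total backlog ever exceeds $\bar Z$, then $\mathrm{Gap}^{\rm del}[t]\ge G/4$ for $1\le t\le(F-1)/(2\bar Z)$.

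*Proof.* At a source $n$, that algorithm has virtual queues $Y_f[t+1]=Y_f[t]+x_f[t]-\mu_f[t]$, starting from zero, where $\mu_f[t]$ is the offered link rate. Its rate update is
$$x_f[t]=\Big(x_f[t-1]+\frac{\gamma-2Y_f[t]+Y_f[t-1]}{2\alpha_n}\Big)^+.$$
We have $Y_f[t]\le Z_n^{(f)}[t]$ and $x_f[t]\le Z_n^{(f)}[t+1]$. Drop the positive part, and sum over slots $0,\dots,t$ and the sessions of the first link. This gives $(t+1)(F-1)\gamma\le(t+2+2\alpha_n)\bar Z$. Hence $\gamma\le\bar Z/(F-1)$.

The second link evolves independently. The proof of the drift bound [3, Lemma 7] applies to any feasible comparison flow with exact conservation. With the zero flow, summing that bound gives $\alpha_nx[t]^2\le\gamma\sum_{\tau\le t}x[\tau]$. Applying this at the largest of $x[0],\dots,x[t]$ shows that $x[t]\le\gamma(t+1)$.

For $t\le1/(2\gamma)$, the two links therefore deliver at a total average rate of at most $3/2$, whereas $G=2$. ∎

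## VI. Conclusion

With fixed capacities, an $O(1/t)$ utility gap is compatible with lossless operation and a few slots of buffer per node, shared by all sessions. The buffer size need not depend on the utilities, the multipliers or the rest of the network. For utilities with finite initial slope, it can approach the minimum possible, and the coefficient of $1/t$ in the delivered gap is optimal up to a factor $O(\sqrt{\log M\log\log M})$ in the range of Proposition 1 when $\eta$ is constant.

## Appendix A: Proof of Lemma 4

Write $i_v^*=i_v(\mathbf y^*)$ and $m_v^*=m_v(\mathbf y^*)$. Define the affine functions
$$\xi_t(\mathbf y)=\sum_vw_v\Big(s_v[t]\big(2i_v(\mathbf y)-o_v(\mathbf y)\big)+\kappa_v[t]m_v(\mathbf y)\Big),$$
$$\ell_t(\mathbf y)=\sum_vw_vp_v[t-1]\big(i_v(\mathbf y)-o_v(\mathbf y)\big)+\xi_t(\mathbf y).$$
Define also
$$S[t]=\frac\eta8\sum_vw_vm_v[t]s_v[t]^2,\qquad\Xi[t]=\xi_t(\mathbf y^*)-\xi_t(\mathbf y[t]),$$
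$$P[t]=\sum_vw_v\Big(p_v[t](i_v[t]-i_v^*)+\eta p_v[t]^2\big(m_v[t]-\tfrac12m_v^*\big)\Big).$$
The potential is
$$\Psi[t]=\alpha B(\mathbf y^*,\mathbf y[t])+\Xi[t]+\tfrac52S[t]+P[t].$$
Its last three terms vanish at $t=-1$.

**Step 1: an identity at one vertex.** Drop the indices $v$ and $t$, and let primes denote round $t-1$. By (4), $p=0$ if $Q\le o$, and $p=1$ if $D>0$. Hence $p(Q-o)=pR+D$. Substituting $Q=\eta m'p'+i'$ and $R=\eta mp$ gives
$$p(i'-o)=D+\eta(mp^2-m'pp').$$
The contribution of the vertex to $\ell_t(\mathbf y[t])$, divided by its weight, is therefore
$$p(i-o)+si+\kappa m=D+(pi-p'i')+\eta(mp^2-m'p'^2)+\tfrac\eta2ms^2+s\big(i-i'+\eta p'(m-m')\big).$$
Since $\mathbf y^*$ conserves flow, the corresponding contribution to $\ell_t(\mathbf y^*)$ is $si^*+\kappa m^*$.

The last term in the display has absolute value at most $\frac32|s|\sum_{e\sim v}|y_e[t]-y_e[t-1]|$. Subtract the two contributions, sum over vertices with their weights, and apply Lemma 3:
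$$\ell_t(\mathbf y[t])-\ell_t(\mathbf y^*)\ge\|\mathbf D[t]\|+P[t]-P[t-1]+4S[t]-\tfrac32\Big(S[t]+\tfrac{17}\eta B[t]\Big).\tag{15}$$

**Step 2: the extrapolation terms.** We have $|\kappa_v[t]|\le\eta|s_v[t]|$. So vertex $v$ contributes to $\xi_t$ a coefficient of magnitude at most $\frac52w_v|s_v[t]|$ on each incident arc. Lemma 3 gives
$$|\xi_{t-1}(\mathbf y[t])-\xi_{t-1}(\mathbf y[t-1])|\le\tfrac52\Big(S[t-1]+\tfrac{17}\eta B[t]\Big),\tag{16}$$
$$|\Xi[t]|\le\tfrac52\Big(S[t]+\tfrac{17}\eta B(\mathbf y^*,\mathbf y[t])\Big).\tag{17}$$

**Step 3: the drift.** Up to a constant, the linear function subtracted in (3) is $\ell_t-\xi_t+\xi_{t-1}$. Lemma 2 yields
$$\begin{aligned}V(\mathbf y^*)-V(\mathbf y[t])\le{}&\ell_t(\mathbf y^*)-\ell_t(\mathbf y[t])-\Xi[t]+\Xi[t-1]+\xi_{t-1}(\mathbf y[t-1])-\xi_{t-1}(\mathbf y[t])\\&+\alpha B(\mathbf y^*,\mathbf y[t-1])-\alpha B(\mathbf y^*,\mathbf y[t])-\alpha B[t].\end{aligned}$$
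By (15) and (16), the right side is at most
$$\Psi[t-1]-\Psi[t]-\|\mathbf D[t]\|-(\alpha-68/\eta)B[t].$$
Since $\alpha-68/\eta=2/\eta\ge1$, this proves (8).

**Step 4: lower bounds.** We have $m_v[t]\ge\sum_{e\sim v}\epsilon_e$ and $m_v^*=2i_v^*+\sum_{e\sim v}\epsilon_e$. Hence $m_v[t]-\frac12m_v^*\ge-i_v^*$, and $P[t]\ge-2\|\mathbf y^*\|$. With (17) and $\alpha-\frac{85}{2\eta}\ge4$, this gives
$$\Psi[t]\ge4B(\mathbf y^*,\mathbf y[t])-2\|\mathbf y^*\|.$$
Next, (4), (6) and the inequality $b\le2a+2(\sqrt a-\sqrt b)^2$ give
$$\|\mathbf Q[t+1]\|\le(1+2\eta)\|\mathbf y[t]+\boldsymbol\epsilon\|\le4\big(\|\mathbf y^*\|+\|\boldsymbol\epsilon\|+B(\mathbf y^*,\mathbf y[t])\big).$$
These two bounds imply (9). ∎

Appendix C uses two features of this proof. First, (8) is a one-round statement. It holds whatever weights were used earlier, provided both potentials are evaluated with the weights of round $t$. Second, $\Psi$ is a sum over classes, and Step 4 applies to each class separately.

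## Appendix B: Proof of Lemma 5

**Algorithm 2.** The bound on arc flows holds by construction. By (4), $Q_v[t]\le\eta(1+\delta)c_v+c_v\le2c_v$. A paused vertex therefore has $E_v[t]\ge c_v\ge i_v[t]$.

Let $\pi_v$ indicate that $v$ is paused in slot $t$. Let $\beta_v$ be the sum of $y_e[t]$ over arcs from $v$ into paused vertices. Then
$$Z_v[t+1]\le(Z_v[t]-o_v[t]+\beta_v)^++(1-\pi_v)i_v[t],$$
$$Q_v[t+1]=(Q_v[t]-o_v[t])^+-D_v[t]+i_v[t].$$
Subtracting gives
$$Z_v[t+1]-Q_v[t+1]\le E_v[t]-\pi_vi_v[t]+\beta_v+D_v[t].$$
The right side is nonnegative, so it also bounds $E_v[t+1]$.

Within class $k$, counting the arcs into paused vertices gives $\sum_v\pi_vi_v[t]=\sum_v\beta_v+r_k[t]$. Summing with weights proves (11). Finally, $\mathrm{Miss}_k[t]=\sum_{\tau<t}r_k[\tau]+\sum_vZ_v[t]$, where $v$ ranges over class $k$. Since $Z_v\le Q_v+E_v$, summing (11) over time proves (10).

**Algorithm 3.** We show by induction that the probe mass on arc $e$ in round $t$ is at most $y_e[t]$. Suppose this holds before round $t$. Then the mass held at $v$ in round $t$ is at most $A_v[t]\le R_v[t]$. The ready mass is at most
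$$R_v[t-1]+i_v[t-1]-A_v[t]=Q_v[t]-A_v[t].$$
The definition of $\psi_e[t]$ completes the induction. Actual data are bounded by probe masses, which proves the claims about arc flows and held data.

The probe mass at $v$ at the start of round $t$ is at most $R_v[t-1]+i_v[t-1]=Q_v[t]$. The mass lost there in round $t$ is at most
$$(Q_v[t]-A_v[t]-o_v[t])^+\le D_v[t]+\sigma_v[t],\qquad\sigma_v[t]:=(R_v[t]-i_v[t-1])^+.$$

It remains to bound $\sigma$, which is the cost of allowing only one round of holding. Use the abbreviations of Appendix A, and suppose $\sigma>0$. Then $R>0$, so $R\le R'+i'-o$. Since $\eta\le1/3$ and $\boldsymbol\epsilon=\mathbf 0$,
$$\sigma\le R'-o\le\tfrac13(i'+o')-o,\qquad\sigma=R-i'\le\tfrac13(i+o)-i'.$$
Adding gives $6\sigma\le(i-2i')+(o'-2o)$. For $a,b\ge0$ we have $a-2b\le2(\sqrt a-\sqrt b)^2$, because the difference is $(\sqrt a-2\sqrt b)^2$. Applying this to each incident arc gives
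$$\sigma_v[t]\le\frac13\sum_{e\sim v}\Big(\sqrt{y_e[t]}-\sqrt{y_e[t-1]}\Big)^2.$$
By (6), $\|\boldsymbol\sigma[t]\|\le B[t]$.

Actual deliveries equal probe deliveries. Hence $\mathrm{Miss}_k[t]$ is the class-$k$ probe mass lost before round $t$ plus the mass still present. This proves (10), class by class. ∎

## Appendix C: Proof of Theorem 3

For regular sessions, put $U_{f,j}=U_f$, $g_f=0$ and $\hat x_f=x_f$. In Steps 2–4, implied constants may depend on the instance and parameters, but not on $t$ or $J$.

**Step 1: queues.** The arguments of Appendix B and Theorem 2 use only the state update (4) and $\mathbf y[t]\in\mathcal Y$. They apply to each class between restarts, and a restart only removes probes. So the bounds of Theorem 2 still hold for the data accepted by the forwarding rule. The additional data admitted by session $f$ total at most $2\rho_f=X_f/F_n$. Summed over the sessions at node $n$, this is at most $C_n^{\rm out}$. The queue bounds follow.

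**Step 2: truncated utilities.** Define
$$\mathrm{Reg}[t]=\sum_{\tau<t}\Big(U^*-\sum_fU_{f,j_f[\tau]}(\hat x_f[\tau])\Big).$$
Let $J$ be the largest stage used before slot $t$. We claim that
$$\mathrm{Reg}[t]\le O\big((J+1)2^J\big).\tag{18}$$

There are at most $FJ$ stage changes. Call a slot *transitional* if it is within $N+5H$ slots after a change or after the start. There are $O(J+1)$ such slots, and each contributes at most $O(2^J)$ to $\mathrm{Reg}[t]$.

In any other slot, the round $u$ being carried out uses the current stage of every source at every node. Lemma 1(1) and its equality case hold for $U_{f,j}$ with the fixed intervals, and each class utility is Lipschitz with its current weight. Since $U_{f,j}\ge U_f$, the slot contributes at most
$$V(\mathbf y^*)-V(\mathbf y[u])+\sum_kw_kr_k[u].\tag{19}$$

Under Algorithm 2, (8) and (11) bound (19) by the decrease of $\Psi[u-1]+\|\mathbf E[u]\|$ from $u$ to $u+1$. All state variables are bounded and $\boldsymbol\epsilon>0$, so this quantity has magnitude $O(2^J)$. Telescoping over each of the $O(J+1)$ intervals of non-transitional slots proves (18).

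Under Algorithm 3, weights agree across nodes in every round, so (8) always applies. A restart removes a class potential that is at least $-O(2^J)$, by (9), and inserts one that is at most $O(2^J)$. Apply (10) to each class between its restarts, noting that its final virtual backlog has weighted norm $O(2^J)$. The sum of (19) over all rounds carried out is then at most $O((J+1)2^J)$. Each term has magnitude $O(2^J)$, so omitting the transitional rounds preserves this bound. This proves (18).

**Step 3: the stages stop.** Let $\bar Z_f$ be the bound from Theorem 2 on the total accepted but undelivered data of session $f$. Delivered data follow permitted walks, which can be shortened to routes. Hence $\bar{\mathbf x}^{\rm del}[t]\in\mathcal R_H$. Jensen's inequality and Assumption 2 give
$$\sum_{\tau<t}\sum_fU_f(\hat x_f[\tau]+g_f[\tau])\le tU^*+\sum_f\lambda_f\Big(\bar Z_f+\sum_{\tau<t}g_f[\tau]\Big).$$
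By the definition of $U_{f,j}$, this rearranges to
$$\sum_{\tau<t}\ \sum_{f\text{ singular}}\big(2^{j_f[\tau]}\omega_f-\lambda_f\big)g_f[\tau]\le\mathrm{Reg}[t]+\sum_f\lambda_f\bar Z_f.\tag{20}$$

Only finitely many stages have a negative coefficient, and stage $j$ has total shortfall at most $2^j\rho_f+X_f$. These stages contribute at least $-O(1)$ to the left side. If $J$ is large, some source has completed stage $J-1$, which contributes at least $(2^{J-1}\omega_f-\lambda_f)2^{J-1}\rho_f$. By (18), we get $4^J\le O((J+1)2^J)$. So $J$ is bounded uniformly in $t$, and $\mathrm{Reg}[t]\le O(1)$.

**Step 4: true utilities.** Each singular source has a last stage $j$, whose total shortfall is finite. Thus $\hat x_f[\tau]\ge b_{f,j}/2$ in all but finitely many slots. In such slots of the last stage, $\hat x_f[\tau]\le x_f[\tau]\le X_f$ gives
$$U_{f,j}(\hat x_f[\tau])-U_f(x_f[\tau])\le U_f(\hat x_f[\tau]+g_f[\tau])-U_f(\hat x_f[\tau])\le U_f'(b_{f,j}/2)\,g_f[\tau].$$
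These terms have a finite sum. Each remaining slot contributes a finite amount, because $x_f[\tau]>0$. Hence $t\,\mathrm{Gap}^{\rm adm}[t]\le\mathrm{Reg}[t]+O(1)$, which proves part 1.

**Step 5: logarithmic utilities.** Choose units with $C_{\min}=1$. First-order optimality gives $\sum_fx_f/x_f^*\le F$ on $\mathcal R_H$, so Assumption 2 holds with $\lambda_f=1/x_f^*$. Serving only session $f$ at rate $1$ shows that $\lambda_f\le F$. Theorem 2 then gives $\sum_f\lambda_f\bar Z_f=O(M^2)$. Also, $\rho_f\ge1/(2M)$.

Here $b_{f,0}=1/\omega_f$ and $U_{f,0}(X_f)-U_{f,0}(0)=1+\ln(\omega_fX_f)$. As long as every source is in stage $0$, Theorem 1 applies to the truncated utilities with comparison vector $\mathbf x^*$. It gives
$$\mathrm{Reg}[t]\le\Gamma',\qquad\Gamma'=O\big(FH\log M\,\log(c_0M)\big).$$
For a large enough absolute constant $c_0$, every $f$ satisfies
$$(\omega_f-\lambda_f)\rho_f>\Gamma'+\sum_{f'}\lambda_{f'}\bar Z_{f'}.$$

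If some stage ended, applying (20) through the first such slot would contradict this inequality. So all sources stay in stage $0$. Then $U_f(x_f[\tau])\ge U_{f,0}(\hat x_f[\tau])$ in every slot, and $\mathrm{Gap}^{\rm adm}[t]\le\Gamma'/t$. ∎
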